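# ON THE SIZE OF NEIGHBORHOODS IN AGGREGATE DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Aggregate dimension reduction slices the responses by rank within $k$-nearest neighborhoods and pools the results. We find the best accuracy that any such procedure can have. Suppose that the $p\ge2$ predictors have an unknown density, bounded above and below on a cube, and that the structural dimension is known. Over classes of smooth regressions with a nondegenerate signal, and for $k$ above a constant, the minimax error for the central subspace has order $n^{-1/2}\max\{1,n^{1/p}k^{-1-1/p}\}$. A uniform root-$n$ rate is therefore possible if and only if $k$ is at least of order $n^{1/(p+1)}$. The lower bound holds for every $k$, even in the normal linear model, and it rules out consistency when $p=2$ and $k$ is fixed. If each Euclidean neighborhood is only split at its median, the root-$n$ rate requires the larger order $n^{4/(3p+4)}$, up to a logarithmic factor.

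*Key words and phrases:* Central subspace, Fisher information, $k$-nearest neighbor, minimax rate, sliced inverse regression.

## 1. Introduction

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a predictor $\mathbf X\in\mathbb R^p$ and a real response $Y$. The central subspace $\mathcal S_{Y|\mathbf X}$ is the smallest subspace $\mathcal S$ for which $Y$ depends on $\mathbf X$ only through the projection $\mathbf P_{\mathcal S}\mathbf X$ (Cook (1998)). Sliced inverse regression (SIR; Li (1991)) estimates directions in this subspace, but it needs a linearity condition on $\mathbf X$ and misses symmetric dependence.

Wang, Yin, Li and Tang (2020) addressed both problems with aggregate dimension reduction (ADR). They split the $k$-nearest neighborhood of each observation into two slices, compute a local direction, and pool these directions. Their theory is at the population level, where the bias vanishes as the neighborhoods shrink, and they recommend $2p\le k\le4p$. They leave the asymptotic behavior open, and point to Hsing and Carroll (1992), who proved that SIR is root-$n$ consistent with only two observations per slice. It is natural to ask whether neighborhoods of bounded size are equally harmless.

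Earlier results do not settle this question. The ranks of all the responses support root-$n$ inference in monotone index models (Han (1987); Sherman (1993); Bickel and Ritov (1997)), but ADR never compares responses at distant points. Tests based on a fixed number of neighbors can have zero Pitman efficiency (Bhattacharya (2019)), but that result concerns particular statistics, rather than all ways of pooling. Shah et al. (2016) give minimax bounds for comparisons on a graph when each comparison has independent noise, whereas local comparisons share their errors. Closest in form is the small-bandwidth theory of Cattaneo, Crump and Jansson (2014). At bandwidth $\rho=(k/n)^{1/p}$, the average derivative estimator they study has variance of order $n^{-1}+(nk\rho^2)^{-1}$. This suggests that $k$ must be of order $n^{2/(p+2)}$.

We show that localization has a cost, although a smaller one than this analogy suggests. For a design density bounded above and below on a cube, no estimator that sees the responses only through their local orderings can improve uniformly on
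$$
r_{n,k}=\frac1{\sqrt n}\max\Big\{1,\frac1{k\rho}\Big\},\qquad \rho=\Big(\frac kn\Big)^{1/p}. \tag{1.1}
$$
For $k$ above a constant, we construct an estimator that attains this rate under smoothness and signal conditions. It needs neither a linearity condition nor knowledge of the design. We also prove a stronger lower bound for two slices.

Section 2 defines the procedures covered, and Section 3 gives the lower bounds. Sections 4 and 5 present the estimator and its rate. Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2. What Local Slicing Retains

Throughout, $p\ge2$ is fixed, $n\ge3$ and $1\le k<n$. The dimension $d$ of the central subspace is known, with $1\le d<p$. We assume the following.

**(C1)** $\mathbf X$ has a density on $\Omega=(0,1)^p$ with values in $[1/K,K]$.

The error of an estimate $\hat{\mathcal S}$ is the operator norm $\|\mathbf P_{\hat{\mathcal S}}-\mathbf P_{\mathcal S_{Y|\mathbf X}}\|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $k$.

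Let $R_s$ be the distance from $\mathbf X_s$ to its $k$th nearest neighbor. For $\lambda\ge1$, put
$$
G_s^\lambda=\{j:\|\mathbf X_j-\mathbf X_s\|\le\lambda R_s\},\qquad G_s=G_s^1 .
$$
Almost surely, $G_s$ has $k+1$ elements.

A *$(k,\lambda)$-aggregate estimator* is any measurable, possibly randomized, function of $\mathbf X_1,\ldots,\mathbf X_n$ and of the orderings of $\{Y_j:j\in G_s^\lambda\}$, $s=1,\ldots,n$. It may use any number of slices and may combine the neighborhoods in any way.

A *two-slice estimator* uses less. Let $k_1$ be $(k+1)/2$, rounded in either direction. Besides the predictors, the estimator sees only which $k_1$ indices in each $G_s$ have the smallest responses.

**Proposition 1.** *For any weighting function and order of partial inversion, the kNNSIR estimator of Wang et al. (2020) is a two-slice estimator. Their adaptive version, iterated any number of times with softening parameters at least $\kappa>0$, is a $(k,\lambda)$-aggregate estimator with $\lambda=(1+1/\kappa)^{1/2}$.*

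Indeed, the responses enter both algorithms only when a neighborhood is halved. The squared adaptive length of a vector $\mathbf u$ lies between $\kappa\|\mathbf u\|^2$ and $(1+\kappa)\|\mathbf u\|^2$. Hence the $k$ adaptive neighbors of $\mathbf X_s$ satisfy $\kappa\|\mathbf X_j-\mathbf X_s\|^2\le(1+\kappa)R_s^2$. The recommended value $\kappa=1/3$ gives $\lambda=2$.

## 3. Information-reducing Effect of Localization

Let $\mathcal S_0$ be a $d$-dimensional subspace. Let $\mu\in C^2(\mathbb R^p)$ satisfy $\mu(\mathbf x)=\mu(\mathbf P_{\mathcal S_0}\mathbf x)$, and suppose that its gradients on $\Omega$ span $\mathcal S_0$. Let $\mathbf U_\theta$ be the rotation through angle $\theta$ in a plane spanned by one vector of $\mathcal S_0$ and one of $\mathcal S_0^\perp$. Write $P_\theta$ for the law of the sample when
$$
Y=\mu(\mathbf U_\theta^T\mathbf X)+\varepsilon,\qquad \varepsilon\sim N(0,1)\ \text{independent of }\mathbf X. \tag{3.1}
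$$
The design density is the same for all $\theta$ and may be known. By continuity, there is $\theta_0\in(0,1]$ such that the central subspace is $\mathcal S_\theta=\mathbf U_\theta\mathcal S_0$ for $0\le\theta\le\theta_0$. The simplest example is $Y=X_1\cos\theta+X_2\sin\theta+\varepsilon$.

**Theorem 1.** *Assume (C1) and (3.1), and fix $\lambda\ge1$. There is $c>0$ such that, for all $n$ and $k$, every $(k,\lambda)$-aggregate estimator satisfies*
$$
\max_{t\in\{0,\theta\}}P_t\Big(\|\mathbf P_{\hat{\mathcal S}}-\mathbf P_{\mathcal S_t}\|\ge\frac\theta4\Big)\ge\frac13, \tag{3.2}
$$
*where $\theta=c\,r_{n,k}\le\theta_0$.*

For bounded $k$, the rate $r_{n,k}$ has order $n^{-1/2+1/p}$. Thus, with the recommended $k\le4p$, neither version of ADR is root-$n$ consistent uniformly near any model of the form (3.1). Changing the local estimator or the weights cannot repair this.

When $p=2$ and $n\ge k^3$, we have $r_{n,k}=k^{-3/2}$. For fixed $k$, the two models in (3.2) then do not depend on $n$, and no aggregate estimator is consistent at both.

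Wang et al. (2020) argue that two slices suffice in a location model, because each small neighborhood carries essentially one direction. At the sample level, using only two slices has a further cost.

**Theorem 2.** *Assume (C1) and (3.1). There is $c>0$ such that, for all $n$ and $k$, every two-slice estimator satisfies (3.2) with*
$$
\theta=\frac c{\sqrt n}\max\Big\{1,\frac1{k^{3/4}\rho\,(\log n)^{1/4}}\Big\}\le\theta_0 .
$$

A uniform root-$n$ rate with two slices therefore requires
$$
k\ge c\,n^{4/(3p+4)}(\log n)^{-p/(3p+4)} .
$$

The idea behind both theorems is that changing $\theta$ moves neighboring responses by nearly the same amount. We modify this motion so that nearly tied neighbors move together. The modified motion preserves the local orderings, so only the modification carries information. This is an infinitesimal version of the constraint-preserving deformations that Richthammer (2007) and Miłoś and Peled (2015) use in statistical mechanics. With two slices, only ties near a local median need protection, and these involve roughly a fraction $k^{-1/2}$ of the observations.

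## 4. Estimation

Let $h(y|\mathbf x)$ and $H(y|\mathbf x)$ be the conditional density and distribution function of $Y$. Gradients are taken in $\mathbf x$. Put $\nu=\lceil(p+1)/2\rceil$.

**(C2)** For each $y$, the function $h(y|\cdot)$ is $\nu$ times continuously differentiable on $\Omega$. Its partial derivatives of orders $0,\ldots,\nu$ are bounded in absolute value by $M(y)$, where $\int M(y)\,dy\le K$.

We begin with the population quantities. Because $\Omega$ is convex, a vector $\mathbf v$ is orthogonal to $\mathcal S_{Y|\mathbf X}$ if and only if $\mathbf v^T\nabla h=0$ almost everywhere (cf. Zhu and Zeng (2006)). For a multi-index $\alpha$ and $j\ge1$, define
$$
w_\alpha(\mathbf x)=\mathbf x^\alpha\prod_{l=1}^px_l(1-x_l),\qquad
\boldsymbol\beta_{\alpha j}=\int_\Omega\!\int w_\alpha(\mathbf x)H(y|\mathbf x)^j\,\nabla h(y|\mathbf x)\,dy\,d\mathbf x. \tag{4.1}
$$
Let $\mathbf B_q$ have columns $\boldsymbol\beta_{\alpha j}$, for $|\alpha|\le q$ and $1\le j\le q$. The next result is an analogue of the finite aggregation principle of Wang et al. (2020).

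**Proposition 2.** *Under (C1) and (C2), $\mathrm{span}(\mathbf B_q)=\mathcal S_{Y|\mathbf X}$ for all sufficiently large $q$.*

Let $\mathcal P(q,K,\gamma)$ be the class of models that satisfy (C1) and (C2), have structural dimension $d$, and for which the $d$th singular value of $\mathbf B_q$ is at least $\gamma>0$. By Proposition 2, every model of dimension $d$ satisfying (C1) and (C2) lies in such a class.

The vector in (4.1) stays in the central subspace if $H$ is replaced by any bounded function $F$. Integration by parts then turns it into an average of gradients of $F$, as in average derivative estimation (Härdle and Stoker (1989); see also Yuan, Xu, Kpotufe and Hsu (2023)). Hence $F$ need only be a crude approximation to $H$, but its gradient should be small. Local empirical distribution functions change by about $k^{-1/2}$ from one neighborhood to the next. We reduce this to order $k^{-1}$ by taking a Lipschitz envelope, in the manner of McShane (1934), on a graph determined by the local orderings.

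The algorithm has parameters $m$, $b$, $J$ and $A$, which are specified in Section 5.

1. Divide $\Omega$ into cubic cells $Q$ with side $b$ and centers $\mathbf z_Q$, and divide each cell into $J^p$ equal subcubes. Two cells are *adjacent* if their closures meet, so each cell is adjacent to itself. A cell is *regular* if each of its subcubes contains at least $2m$ sample points, and the closed ball of radius $3\sqrt p\,b$ about its center contains at most $k$. A cell is *usable* if it has $3^p$ adjacent cells and all are regular. In each regular cell, choose by index $m$ *pilot* points, and then $m$ other points from each subcube. The latter form the set $E_Q$.

2. For regular $Q$, let $N_Q(y)$ count its pilot responses that are at most $y$. Form a graph with nodes $(Q,l)$, $0\le l\le m$. Join $(Q,l)$ to $(Q',l')$ if the cells are adjacent and the intervals $\{N_Q=l\}$ and $\{N_{Q'}=l'\}$ intersect. With dist denoting the graph distance, put
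$$
F_Q(y)=\min_{(Q',l')}\frac{l'+A\,\mathrm{dist}\{(Q,N_Q(y)),(Q',l')\}}m .
$$

3. Let $\chi_Q(\mathbf x)=\prod_l(1-|x_l-z_{Q,l}|/b)_+$, and put
$$
F(\mathbf x,y)=\sum_{Q\text{ usable}}\chi_Q(\mathbf x)F_Q(y).
$$

4. For $i\in E_Q$ and $\mathbf x\in Q$, let $\omega_i(\mathbf x)$ be the weight of observation $i$ in the fitted value at $\mathbf x$ of a least squares polynomial of degree $\nu-1$ on $E_Q$. Compute
$$
\hat{\boldsymbol\beta}_{\alpha j}=-\sum_{Q\text{ regular}}\ \sum_{i\in E_Q}\int_Q\omega_i(\mathbf x)\,\nabla\{w_\alpha(\mathbf x)F(\mathbf x,Y_i)^j\}\,d\mathbf x .
$$

5. Let $\hat{\mathcal S}$ be spanned by the $d$ leading eigenvectors of $\sum_{|\alpha|\le q,\,1\le j\le q}\hat{\boldsymbol\beta}_{\alpha j}\hat{\boldsymbol\beta}_{\alpha j}^T$.

This is a $(k,1)$-aggregate estimator. It compares responses only between adjacent regular cells. If $\mathbf X_s$ lies in a regular cell, then $R_s>2\sqrt p\,b$, so $G_s$ contains all the sample points of the adjacent cells.

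The construction gives $0\le F_Q\le N_Q/m\le1$. For adjacent regular cells, the nodes $(Q,N_Q(y))$ and $(Q',N_{Q'}(y))$ are joined, because both intervals contain $y$. Therefore,
$$
\sup_y|F_Q(y)-F_{Q'}(y)|\le A/m. \tag{4.2}
$$
The main step in the analysis is to show that $F_Q$ nevertheless remains close to $H(\cdot|\mathbf z_Q)$.

## 5. Tuning Parameters and the Minimax Rate

Choose $J=J(p)$ so that every polynomial of degree below $\nu$ has at least half its maximum modulus on the unit cube throughout one of the $J^p$ subcubes. Such a $J$ exists because, on this finite-dimensional space, the maximum gradient is bounded by a multiple of the maximum modulus.

Put $C_0=4KJ^p$ and $C_1=2K(12\sqrt p)^pC_0$, and set
$$
m=\Big\lfloor\frac{\min\{k,n^{1/(p+1)}\}}{C_1}\Big\rfloor,\qquad
\frac1b=\Big\lfloor\Big(\frac n{C_0m}\Big)^{1/p}\Big\rfloor .
$$
If $m=0$, return an arbitrary subspace. Otherwise,
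$$
C_0m\le nb^p\le2^pC_0m,\qquad b\le\frac1m,\qquad b^\nu\le\frac C{\sqrt n},\qquad \frac1{\sqrt n\,mb}\le Cr_{n,k}. \tag{5.1}
$$

**Theorem 3.** *There are constants $A$, $k_0$ and $C$, depending only on $(p,q,K,\gamma)$, such that for $k_0\le k<n$ the estimator of Section 4 satisfies*
$$
\sup_{\mathcal P(q,K,\gamma)}E\|\mathbf P_{\hat{\mathcal S}}-\mathbf P_{\mathcal S_{Y|\mathbf X}}\|\le C\,r_{n,k}.
$$

To match this with Theorem 1, take a uniform design and $\mu(\mathbf x)=x_1^2+\cdots+x_d^2$ in (3.1). Condition (C2) holds uniformly in $\theta$, and $\mathbf B_q$ is continuous in $\theta$. By Proposition 2, these models lie in a single class $\mathcal P(q,K,\gamma)$ after $\theta_0$ is reduced. This proves the following result.

**Corollary 1.** *Fix $\lambda\ge1$, sufficiently large $q$ and $K$, and sufficiently small $\gamma$. For $k_0\le k<n$,*
$$
c\,r_{n,k}\le\inf_{\hat{\mathcal S}}\ \sup_{\mathcal P(q,K,\gamma)}E\|\mathbf P_{\hat{\mathcal S}}-\mathbf P_{\mathcal S_{Y|\mathbf X}}\|\le C\,r_{n,k},
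$$
*where the infimum is over all $(k,\lambda)$-aggregate estimators.*

Three conclusions follow for these classes. First, the root-$n$ rate is attainable exactly when $k$ is at least of order $n^{1/(p+1)}$. Second, a sufficiently large fixed $k$ permits uniform consistency exactly when $p\ge3$. The exponent improves with $p$, because nearest neighbors are farther apart in higher dimensions. Third, at $k\asymp n^{1/(p+1)}$, every two-slice estimator has worst-case error at least of order $(k/\log n)^{1/4}$ times the optimum.

## 6. Discussion

Small slices and small neighborhoods have different effects. Slices of size two retain almost the whole ranking of the responses. Neighborhoods of bounded size retain at most a fraction of order $n^{-2/p}$ of the information about a rotation of the central subspace.

The lower bounds do not apply to methods that use response values or global slices, such as that of Wu, Liang and Mukherjee (2010). The estimator of Section 4 serves to show that (1.1) is sharp. Its constants grow quickly with $p$, and $k_0$ exceeds $4p$. We have not proved an upper bound for kNNSIR itself, or shown that Theorem 2 is sharp. Designs with unbounded support also remain to be treated.

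## Appendix

### A.1. Three lemmas for the lower bounds

Fix a graph on $\{1,\ldots,n\}$ with degrees $D_i$. Let $\mathbf Y=\boldsymbol\mu+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n)$ has density $\phi$. Each edge $e=\{i,j\}$ defines a *wall* $\{y_i=y_j\}$, and the walls cut $\mathbb R^n$ into open chambers. Let $O$ be a statistic that is constant on each chamber. Its Fisher information for moving $\boldsymbol\mu$ in the direction $\mathbf g$ is
$$
I(\mathbf g)=E\big[\{E(\mathbf g^T\boldsymbol\varepsilon\mid O)\}^2\big]\le\|\mathbf g\|^2 .
$$

**Lemma A.1.** *For each edge $e$, let $t_e:\mathbb R^n\to[0,\infty)$ be $L_e$-Lipschitz. Suppose that, whenever $\mathbf y$ lies on the wall of $e$ and no other, and $t_e(\mathbf y)>0$, the statistic $O$ agrees on the two chambers meeting at $\mathbf y$. Call $e$ open if $t_e(\mathbf Y)<1$, and call the components formed by the open edges clusters. Then*
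$$
I(\mathbf g)\le E\sum_{\mathcal C}\Big(1+\max_{e\subseteq\mathcal C}L_e^2\Big)\sum_{i\in\mathcal C}(g_i-\bar g_{\mathcal C})^2,
$$
*where the sum is over clusters with at least two vertices, and $\bar g_{\mathcal C}$ is the mean of $\mathbf g$ on $\mathcal C$.*

*Proof.* Let $\boldsymbol\Pi(\tau,\mathbf y)$ be the orthogonal projection that averages a vector over each component formed by the edges with $t_e(\mathbf y)\le\tau$. Put
$$
\mathbf v(\mathbf y)=\int_0^1\boldsymbol\Pi(\tau,\mathbf y)\,\mathbf g\,d\tau,\qquad \mathbf u=\mathbf g-\mathbf v .
$$
The integrands at $\mathbf y$ and $\mathbf y'$ agree outside a set of $\tau$ of measure at most $\sum_e|t_e(\mathbf y)-t_e(\mathbf y')|$. Thus $\mathbf v$ is bounded and Lipschitz. Moreover, $v_i=v_j$ wherever $t_{\{i,j\}}=0$.

Write $\delta(\mathbf v)=\mathbf v^T(\mathbf y-\boldsymbol\mu)-\operatorname{div}\mathbf v$, so that
$$
\delta(\mathbf v)\,\phi(\mathbf y-\boldsymbol\mu)=-\operatorname{div}\{\mathbf v\,\phi(\mathbf y-\boldsymbol\mu)\}.
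$$
Apply the divergence theorem to each chamber, and sum over the chambers with a given value of $O$. The fluxes through a face between two such chambers cancel. On a face across which $O$ changes, $t_e=0$ almost everywhere, so $\mathbf v$ is tangent to the face and the flux is zero. Hence $E\{\delta(\mathbf v)\mid O\}=0$.

Since $\delta(\mathbf g)=\mathbf g^T\boldsymbol\varepsilon$, Jensen's inequality gives
$$
I(\mathbf g)\le E\,\delta(\mathbf u)^2=E\|\mathbf u\|^2+E\operatorname{tr}\{(\nabla\mathbf u)^2\}\le E\|\mathbf u\|^2+E\|\nabla\mathbf u\|_F^2. \tag{A.1}
$$
The equality is the Gaussian integration by parts identity for the divergence (Nualart (2006, Proposition 1.3.1)), which applies to bounded Lipschitz fields.

List the open edges as $e_1,e_2,\ldots$ in nondecreasing order of $t_e$, breaking ties by a fixed rule. Let $\boldsymbol\Pi_l$ average over the components formed by the first $l$ edges, and put $\mathbf a_l=(\boldsymbol\Pi_{l-1}-\boldsymbol\Pi_l)\mathbf g$. The projections are nested, so the $\mathbf a_l$ are orthogonal, and
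$$
\mathbf u=\sum_l(1-t_{e_l})\,\mathbf a_l .
$$
On each of the finitely many Borel sets where the list is fixed, the $\mathbf a_l$ are constant. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Therefore $\nabla\mathbf u=-\sum_l\mathbf a_l(\nabla t_{e_l})^T$ almost everywhere, and
$$
\|\mathbf u\|^2+\|\nabla\mathbf u\|_F^2\le\sum_l(1+L_{e_l}^2)\|\mathbf a_l\|^2 .
$$
The $\mathbf a_l$ with $e_l\subseteq\mathcal C$ are supported on $\mathcal C$ and sum there to $\mathbf g-\bar g_{\mathcal C}$. Orthogonality and (A.1) complete the proof. $\square$

Our basic choice, for $e=\{i,j\}$, is
$$
t_e^0(\mathbf y)=8\max(D_i,D_j)\,|y_i-y_j|,\qquad L_e^2=128\max(D_i,D_j)^2 .
$$

**Lemma A.2.** *Suppose that $t_e\ge t_e^0$ for all $e$. Then the cluster $\mathcal C(i)$ containing $i$ satisfies $E\{|\mathcal C(i)|^3\mid Y_i\}\le C$, for an absolute constant $C$.*

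*Proof.* If $|\mathcal C(i)|>l$, there is a tree rooted at $i$ with $l$ edges, all of them open. There are at most $4^l$ shapes of ordered rooted trees with $l$ edges. For each shape, sum the probabilities of its injective embeddings by removing one leaf at a time. A leaf whose parent is at $j$ has at most $D_j$ possible positions. Given all the other responses, its edge is open with probability at most $2/(8D_j\sqrt{2\pi})<1/(10D_j)$. Hence
$$
P\{|\mathcal C(i)|>l\mid Y_i\}\le(4/10)^l.\qquad\square
$$

From now on, join $i\ne j$ when they lie in a common $G_s^\lambda$. Let $\ell_i$ be the largest value of $\|\mathbf X_i-\mathbf X_j\|$ over the vertices $j$ joined to $i$.

**Lemma A.3.** *Under (C1), $E\ell_i^4\le C\rho^4$ and $ED_i^4\le Ck^4$.*

*Proof.* Condition on $\mathbf X_i$, and put $\rho_l=2^l\rho$. If $\ell_i>2\lambda\rho_l$, there are $s$ and $l'\ge l$ such that $i\in G_s^\lambda$ and $\rho_{l'}<R_s\le2\rho_{l'}$. In particular, $\rho_{l'}<\sqrt p$.

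The part of $\Omega$ within $2\lambda\rho_{l'}$ of $\mathbf X_i$ can be covered by $C$ balls of radius $\rho_{l'}/2$, centered in $\Omega$ and depending only on $\mathbf X_i$ and $l'$. A ball of this cover that contains $\mathbf X_s$ contains at most $k$ sample points. On the other hand, the number of the other $n-1$ points in any given ball is binomial, with mean at least $c2^{l'p}k$. Chernoff's bound, summed over the balls and over $l'\ge l$, gives
$$
P(\ell_i>2\lambda\rho_l)\le C\exp(-c2^{lp}),\qquad l\ge0,
$$
where $C$ is enlarged to cover small $l$. This proves the first bound.

Let $Z_l$ count the sample points within $2\lambda\rho_l$ of $\mathbf X_i$. Then $EZ_l^8\le C(2^{lp}k)^8$, and
$$
ED_i^4\le EZ_0^4+\sum_{l\ge1}(EZ_l^8)^{1/2}P(\ell_i>2\lambda\rho_{l-1})^{1/2}\le Ck^4.\qquad\square
$$

### A.2. Proof of Theorem 1

Condition on the predictors, and let $O$ record the signs of $Y_i-Y_j$ on all edges. Its conditional information about $\theta$ is $I_\theta=I(\mathbf g)$, where $g_i=\partial_\theta\,\mu(\mathbf U_\theta^T\mathbf X_i)$. Since $\mu\in C^2$, we have $|g_i|\le C$ and $|g_i-g_j|\le C\|\mathbf X_i-\mathbf X_j\|$, uniformly in $\theta$.

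Apply Lemma A.1 with $t_e=t_e^0$, which vanishes on the wall of $e$. Write $D_{\mathcal C}$ and $\ell_{\mathcal C}$ for the maxima of $D_i$ and $\ell_i$ on $\mathcal C$. Because $\mathcal C$ is connected, $|g_i-\bar g_{\mathcal C}|\le C|\mathcal C|\ell_{\mathcal C}$ on $\mathcal C$. The Cauchy–Schwarz inequality and Lemma A.2 give, conditionally on the predictors,
$$
\begin{aligned}
I_\theta&\le C\,E\sum_{\mathcal C}|\mathcal C|^3D_{\mathcal C}^2\ell_{\mathcal C}^2\\
&\le C\Big\{\sum_iD_i^4\,E|\mathcal C(i)|^3\Big\}^{1/2}\Big\{\sum_i\ell_i^4\,E|\mathcal C(i)|^3\Big\}^{1/2}
\le C\Big(\sum_iD_i^4\Big)^{1/2}\Big(\sum_i\ell_i^4\Big)^{1/2}.
\end{aligned}
$$
Now average over the predictors. Lemma A.3 and the bound $I_\theta\le Cn$ yield
$$
EI_\theta\le Cn\min\{1,k^2\rho^2\}=Cr_{n,k}^{-2}. \tag{A.2}
$$

Let $\pi_t(o)$ be the conditional probability of $O=o$ under $P_t$. Since $\sum_o(\partial_t\sqrt{\pi_t(o)})^2=I_t/4$,
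$$
\sum_o\big\{\sqrt{\pi_\theta(o)}-\sqrt{\pi_0(o)}\big\}^2\le\frac\theta4\int_0^\theta I_t\,dt .
$$
The law of the predictors does not depend on $t$. The total variation distance between the laws of $(\mathbf X_1,\ldots,\mathbf X_n,O)$ under $P_0$ and $P_\theta$ is therefore at most
$$
\frac\theta2\,\sup_t(EI_t)^{1/2}. \tag{A.3}
$$
Take $\theta=cr_{n,k}$, and note that $r_{n,k}\le1$. For small $c$, we have $\theta\le\theta_0$, and (A.3) is at most $1/3$.

Finally, $\|\mathbf P_{\mathcal S_\theta}-\mathbf P_{\mathcal S_0}\|=\sin\theta>\theta/2$, so no subspace is within $\theta/4$ of both. The two probabilities in (3.2) thus sum to at least $2/3$. $\square$

### A.3. Proof of Theorem 2

Take $\lambda=1$, and let $O$ record only the two slices of each $G_s$. By the argument from (A.3) onward, it suffices to prove
$$
EI_\theta\le Cn\min\{1,\,k^{3/2}\rho^2(\log n)^{1/2}\}. \tag{A.4}
$$
Let $C_2$ be a large constant. Coarsening a statistic cannot increase its information, so (A.2) implies (A.4) when $k<C_2\log n$ or $k^{3/2}\rho^2\ge1$. We may therefore assume that $k\ge C_2\log n$ and $\rho<k^{-3/4}$. Put $\eta=(\log n/k)^{1/2}$, so that $\eta\ge\max(\rho,1/k)$.

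By Chernoff's bound and a union bound, the following holds with probability at least $1-C/n$: every $R_s$ is at most $C\rho$, and every ball of twice this radius about a sample point contains $O(k)$ sample points. On this event, $\ell_i\le C\rho$ and $k\le D_i\le Ck$ for all $i$. Its complement contributes at most $C$ to $EI_\theta$, which is absorbed in (A.4) because $n\rho^2\ge1$. Fix predictors in this event.

Let $\mathrm{med}_s(\mathbf y)$ be the $k_1$th smallest of $\{y_j:j\in G_s\}$. For $e=\{i,j\}$ with $i<j$, put
$$
t_e(\mathbf y)=\max\Big\{t_e^0(\mathbf y),\ k\min_{s:\,i,j\in G_s}|y_i-\mathrm{med}_s(\mathbf y)|\Big\}.
$$
Order statistics are 1-Lipschitz, so $L_e\le Ck$. Crossing the wall of $e$ changes the slices of $G_s$ only if $i$ and $j$ occupy ranks $k_1$ and $k_1+1$ in $G_s$. In that case $t_e=0$ at the crossing. Hence Lemmas A.1 and A.2 apply.

Write $\mu_i=\mu(\mathbf U_\theta^T\mathbf X_i)$. The $\mu_i$ vary by at most $C\rho$ on each $G_s$. Hoeffding's inequality, applied to the number of errors in $G_s$ below $\pm C\eta$, shows for large $C_2$ that
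$$
\max_s|\mathrm{med}_s(\mathbf Y)-\mu_s|\le C\eta
$$
with probability at least $1-Cn^{-4}$.

If $|\mathcal C(i)|>1$, then $Y_i$ is within $2/k$ of $\mathrm{med}_s(\mathbf Y)$ for some $s$ with $i\in G_s$. On the event just described, this forces $|Y_i-\mu_i|\le C\eta$, which has probability $O(\eta)$. The conditional bound of Lemma A.2 now gives
$$
E\big[|\mathcal C(i)|^2\,1\{|\mathcal C(i)|>1\}\big]\le C\eta+Cn^{-2}\le C\eta .
$$
Since $|g_i-\bar g_{\mathcal C(i)}|\le C\rho|\mathcal C(i)|$, Lemma A.1 yields $I_\theta\le Cnk^2\rho^2\eta$. Together with $I_\theta\le Cn$, this proves (A.4). $\square$

### A.4. Proof of Proposition 2

Each $\boldsymbol\beta_{\alpha j}$ lies in $\mathcal S_{Y|\mathbf X}$. Suppose that $\mathbf v$ is orthogonal to all of them. The function
$$
\mathbf x\mapsto\int H(y|\mathbf x)^j\,\mathbf v^T\nabla h(y|\mathbf x)\,dy
$$
is bounded and continuous. Its product with $w_0$ is orthogonal to all polynomials, so it vanishes on $\Omega$ for every $j\ge1$. It also vanishes for $j=0$, because $\int h\,dy=1$.

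Fix $\mathbf x$. Since $h\ge0$, we have $\nabla h=0$ wherever $h=0$. Elsewhere, put $\psi(y)=\mathbf v^T\nabla h/h$. Substituting $u=H(y|\mathbf x)$ shows that the integrable function $\psi\{H^{-1}(u|\mathbf x)\}$ on $(0,1)$ has all moments zero. It therefore vanishes almost everywhere.

Thus $\mathbf v^T\nabla h=0$ almost everywhere, and $\mathbf v\perp\mathcal S_{Y|\mathbf X}$. The vectors $\boldsymbol\beta_{\alpha j}$ span the central subspace, and hence finitely many of them do. $\square$

### A.5. Accuracy of the envelope

**Lemma A.4.** *Assume (C2), and let $\epsilon\in(0,1)$. There are $A$, $C$ and $c$, depending only on $(p,K,\epsilon)$, with the following property. If $m\ge A$ and $b\le1/m$, then for every regular cell $Q$ and every $y$,*
$$
P\big\{|F_Q(y)-H(y|\mathbf z_Q)|>2\epsilon\ \big|\ \mathbf X_1,\ldots,\mathbf X_n\big\}\le Ce^{-cm}.
$$

*Proof.* Put $T=\lfloor m/A\rfloor$. A node at distance greater than $T$ contributes more than one to the minimum defining $F_Q$, and can be ignored. Every cell within $T$ steps of $Q$ lies within distance $2\sqrt p/A$ of $\mathbf z_Q$.

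Take $A\ge4pK/\epsilon$. By (C2), each pilot response in these cells has a distribution function within $\epsilon/2$ of $H(\cdot|\mathbf z_Q)$. Its density is at least
$$
h_*(u)=\{h(u|\mathbf z_Q)-2pM(u)/A\}_+ .
$$

Because $F_Q\le N_Q/m$, Hoeffding's inequality bounds the upper deviation. For the lower deviation, we may assume that $H(y|\mathbf z_Q)>2\epsilon$. Choose $y'<y$ with $H(y'|\mathbf z_Q)=H(y|\mathbf z_Q)-\epsilon$. Outside an event of probability at most $(2T+1)^pe^{-m\epsilon^2/2}$, every regular $Q'$ within $T$ steps of $Q$ satisfies
$$
N_{Q'}(y')/m\ge H(y|\mathbf z_Q)-2\epsilon .
$$
It remains to bound the probability of the event $\mathcal E$ that some node $(Q',l')$ within distance $T$ of $(Q,N_Q(y))$ has $l'<N_{Q'}(y')$. We use a path count of the kind familiar from first passage percolation (Kesten (1986)).

Since $\int_{y'}^yh_*\ge\epsilon/2$, the interval $(y',y)$ contains $N=\lfloor\epsilon m/2\rfloor$ disjoint open intervals of $h_*$-mass $1/m$ each. Number them $U_1,\ldots,U_N$ from the top down.

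On $\mathcal E$, there is a walk of exactly $T$ steps, with repeated nodes allowed, through cells $Q_0=Q,\ldots,Q_T$ and intervals $I_0,\ldots,I_T$. Consecutive intervals intersect, $y\in I_0$, and $I_T$ lies below $y'$. Put $a_{-1}=y$ and $a_t=\min_{t'\le t}\inf I_{t'}$. Then $(a_t,a_{t-1})$ lies in the interior of $I_t$, so it contains no pilot response of $Q_t$.

Let $n_t$ count the intervals $U_l$ contained in $(a_t,\infty)$. Then
$$
0=n_{-1}\le n_0\le\cdots\le n_T=N .
$$
For $n_{t-1}+2\le l\le n_t$, the interval $U_l$ lies in $(a_t,a_{t-1})$, and we assign it to $Q_t$. At least $N-T-1$ intervals are assigned, and each contains no pilot response of its assigned cell.

The assignment is determined by the sequences $(Q_t)$ and $(n_t)$, for which there are at most $3^{pT}2^{N+T}$ choices. Fix one of them. A cell assigned $r$ intervals has no pilot response in them with probability at most $(1-r/m)^m\le e^{-r}$. Different cells are independent, so
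$$
P(\mathcal E\mid\mathbf X_1,\ldots,\mathbf X_n)\le3^{pT}2^{N+T}e^{-(N-T-1)}=e\,(2/e)^N(2e3^p)^T .
$$
This is at most $Ce^{-cm}$ once $A^{-1}\log(2e3^p)\le(1-\log2)\epsilon/4$. $\square$

### A.6. Proof of Theorem 3

We choose $\epsilon$ in Step 3, depending only on $(p,q,K,\gamma)$. We then take $A$ from Lemma A.4, and finally take $k_0$ large. If $n^{1/(p+1)}<k_0$, then $n$ is bounded and the theorem is trivial. We may therefore assume that $m$ exceeds any required constant.

*Step 1: irregular cells.* By (5.1), each subcube has expected count at least $4m$. Each ball in the definition of regularity has expected count at most $C_1m/2\le k/2$. By Chernoff's bound, the total volume $W$ of the irregular cells satisfies $EW\le Ce^{-cm}$, which is at most $\epsilon/2$ for large $m$.

Moving one predictor changes $W$ by at most $Cb^p\le Cm/n$. Since $m\le n^{1/3}$, the bounded differences inequality gives
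$$
P(W>\epsilon)\le e^{-cn/m^2}\le C/n. \tag{A.5}
$$
Call a cell *deep* if it has $3^p$ adjacent cells and all are usable. Any other cell is within two steps of an irregular cell, or lies in the two outer layers of cells. The cells that are not deep thus have total volume at most $5^pW+4pb$. On a deep cell, the functions $\chi_{Q'}$ of the adjacent cells sum to one.

*Step 2: error about a random target.* Fix $(\alpha,j)$, and put $\Psi=w_\alpha F^j$. For each $y$, the function $\Psi(\cdot,y)$ is Lipschitz, has compact support in $\Omega$, and vanishes on the irregular cells. Hence
$$
\boldsymbol\beta^*_{\alpha j}:=-\int_\Omega\!\int h\,\nabla\Psi\,dy\,d\mathbf x=\int_\Omega\!\int\Psi\,\nabla h\,dy\,d\mathbf x\ \in\ \mathcal S_{Y|\mathbf X}.
$$

Let $\Lambda_Q$ be the essential supremum of $\|\nabla\Psi\|$ on $Q\times\mathbb R$, and put $\Lambda^2=b^p\sum_Q\Lambda_Q^2$. On a deep cell,
$$
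\nabla F=\sum_{Q'\text{ adjacent to }Q}(F_{Q'}-F_Q)\,\nabla\chi_{Q'},
$$
so (4.2) and $mb\le1$ give $\Lambda_Q\le C/(mb)$. On every cell, $\|\nabla F\|\le C/b$ and $\Lambda_Q\le C/b$. In the two outer layers, $|w_\alpha|\le2b$, so $\Lambda_Q\le C$. Therefore,
$$
E\Lambda^2\le C(mb)^{-2}+Cb^{-2}EW\le C(mb)^{-2}. \tag{A.6}
$$

By the choice of $J$, a polynomial $P$ of degree below $\nu$ satisfies $\sum_{i\in E_Q}P(\mathbf X_i)^2\ge(m/4)\sup_QP^2$. Let $(P_l)$ be a basis that is orthonormal for this sum. Then $\omega_i(\mathbf x)=\sum_lP_l(\mathbf x)P_l(\mathbf X_i)$, so $|\omega_i|\le C/m$ on $Q$. The weights reproduce polynomials of degree below $\nu$, and Taylor's theorem gives
$$
\Big|\sum_{i\in E_Q}\omega_i(\mathbf x)h(y|\mathbf X_i)-h(y|\mathbf x)\Big|\le Cb^\nu M(y),\qquad\mathbf x\in Q .
$$

Condition on the predictors and the pilot responses, which determine $\Psi$. By the last display, the conditional mean of $\hat{\boldsymbol\beta}_{\alpha j}$ is within $Cb^\nu\Lambda$ of $\boldsymbol\beta^*_{\alpha j}$. Its summands are conditionally independent. Cell $Q$ contributes $J^pm$ of them, each bounded by $Cb^p\Lambda_Q/m$. The total conditional variance is thus at most $Cb^p\Lambda^2/m\le C\Lambda^2/n$.

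Let $\hat{\mathbf B}$ and $\mathbf B^*$ have columns $\hat{\boldsymbol\beta}_{\alpha j}$ and $\boldsymbol\beta^*_{\alpha j}$. From (5.1) and (A.6),
$$
E\|\hat{\mathbf B}-\mathbf B^*\|^2\le\frac C{n(mb)^2}\le Cr_{n,k}^2. \tag{A.7}
$$

*Step 3: the target has rank $d$.* Let $\xi_Q(y)$ be the indicator of the event in Lemma A.4, and put
$$
Z=b^p\sum_{Q\text{ regular}}\int\xi_Q(y)M(y)\,dy .
$$
Given the predictors, each integral lies in $[0,K]$ and has mean at most $Ce^{-cm}$. The integrals for cells more than $2T$ steps apart are independent. Hence $Z$ has conditional mean at most $\epsilon/2$ for large $m$, and conditional variance at most
$$
Cb^p(4T+1)^pe^{-cm}\le\frac Cn\,m^{p+1}e^{-cm}\le\frac Cn .
$$
By Chebyshev's inequality and (A.5), the event $\mathcal G=\{Z\le\epsilon,\ W\le\epsilon\}$ has probability at least $1-C/n$.

For $\mathbf x$ in a deep cell,
$$
|F(\mathbf x,y)-H(y|\mathbf x)|\le2\epsilon+pKb+\sum_{Q'}\chi_{Q'}(\mathbf x)\xi_{Q'}(y).
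$$
Elsewhere, the difference is at most one. We have $\int\chi_{Q'}=b^p$, and $b\le1/m\le\epsilon$ for large $m$. Thus, on $\mathcal G$,
$$
\int_\Omega\!\int|F-H|\,M\,dy\,d\mathbf x\le K(2\epsilon+pKb)+Z+K(5^pW+4pb)\le C_3\epsilon,
$$
where $C_3$ depends only on $p$ and $K$. It follows that $\|\boldsymbol\beta^*_{\alpha j}-\boldsymbol\beta_{\alpha j}\|\le q\sqrt p\,C_3\epsilon$.

Choose $\epsilon$ so small that these bounds imply $\|\mathbf B^*-\mathbf B_q\|\le\gamma/2$. On $\mathcal G$, the matrix $\mathbf B^*$ then spans $\mathcal S_{Y|\mathbf X}$, and its $d$th singular value is at least $\gamma/2$.

*Step 4: conclusion.* Since $\mathbf B^*$ has rank at most $d$, we have $\|(\mathbf I-\mathbf P_{\hat{\mathcal S}})\hat{\mathbf B}\|\le\|\hat{\mathbf B}-\mathbf B^*\|$. The two subspaces have equal dimension, so on $\mathcal G$,
$$
\|\mathbf P_{\hat{\mathcal S}}-\mathbf P_{\mathcal S_{Y|\mathbf X}}\|
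=\|(\mathbf I-\mathbf P_{\hat{\mathcal S}})\mathbf P_{\mathcal S_{Y|\mathbf X}}\|
\le\frac2\gamma\|(\mathbf I-\mathbf P_{\hat{\mathcal S}})\mathbf B^*\|
\le\frac4\gamma\|\hat{\mathbf B}-\mathbf B^*\| .
$$
Off $\mathcal G$, the error is at most one. By (A.7), its expectation is at most $Cr_{n,k}+C/n\le Cr_{n,k}$. $\square$
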